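# How Many Sweeps Does Consistent Model Selection Need? Matching Bounds for Fixed-Order Scans with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms that, like Skinny Gibbs, read the $p$ predictors one at a time in a fixed order and keep a limited amount of memory. The setting is sparse logistic regression with predictors that are Gaussian in each class, with covariance eigenvalues in $[\lambda,2]$. We assume that $p$ is at least a large power of the sample size $n$, and that $1/\lambda$ and $\log p$ are at most $n^\varepsilon$ for a small fixed $\varepsilon$. The sparsity bound $s$ lies between $n^\varepsilon$ and $n^{1-8\varepsilon}$, and the nonzero coefficients are at least $n^{-1/2+3\varepsilon}$ in size. We prove that the worst-case number of sweeps needed for consistent selection is then of exact order $\lambda^{-1/2}\log n$. The lower bound uses no complexity assumption and permits arbitrary computation. It holds for memory up to $p\max(1,s^2/n)\,n^{-16\varepsilon}$ bits. For the largest $s$, this is within a small power of $n$ of the size of the whole design matrix. The upper bound uses $O(n^2\log n)$ bits.

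*Keywords:* Variable Selection; Gibbs Sampling; Streaming Lower Bounds; Condition Number; Logistic Regression

## 1 Introduction

Many methods for high dimensional variable selection work by sweeps. They visit each predictor, compare it with a working residual, and update a state that is much smaller than the data. Cyclic coordinate descent, iterated screening (Fan and Lv 2008) and coordinatewise variational Bayes (Carbonetto and Stephens 2012) have this form. Narisetty, Shen and He (2019) gave Bayesian model selection a method of the same kind. An iteration of their Skinny Gibbs sampler costs order $np$ and needs little memory, and its stationary distribution is strongly selection consistent under sparse eigenvalue conditions.

These properties do not say how long it takes to find the true model, which also depends on the number of sweeps. Running times have been bounded for particular samplers (Yang, Wainwright and Jordan 2016; Atchadé and Wang 2021; Kumar et al. 2025). A bound for one sampler leaves open whether another would be much faster. The designer could change the prior, add auxiliary variables, or store sketches of the predictors.

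We determine how few sweeps any such method can use. The main difficulty arises when the memory exceeds $p$ bits. The algorithm can then record something about every predictor, and can find all strongly correlated pairs in one sweep. Arguments that hide a single predictor among many no longer apply. Our contributions are the following, under Conditions 3.1 and 3.2.

– Every fixed-order sweep algorithm with at most $p\max(1,s^2/n)n^{-16\varepsilon}$ bits needs order $\lambda^{-1/2}\log n$ sweeps (Theorem 3.3). When $s=n^{1-8\varepsilon}$, this allows $n^{1-32\varepsilon}$ bits for each predictor.

– An accelerated screening algorithm attains this order with $O(n^2\log n)$ bits in total (Theorem 3.4). Between these two memory sizes, additional storage gains at most a constant factor.

– We describe what a long message about a Gaussian matrix reveals about the sum of a hidden set of its columns (Proposition A.1). In effect, it reveals only a small fraction of the summands. This result carries the lower bound beyond $p$ bits.

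Section 2 describes the model and the algorithms. Section 3 states the results and relates them to earlier work, and Section 4 concludes. All proofs are in the supplementary materials that follow.

## 2 Variable selection by sweeps

### 2.1 Model specification

We observe independent pairs $(E_i,x_i)$, $i=1,\dots,n$. Put $y_i=E_i-1/2$. The two classes are equally likely, and

$$x_i\mid E_i\sim N(y_i\Sigma\beta,\ \Sigma).\tag{1}$$

By Bayes' formula, $P[E_i=1\mid x_i]=e^{x_i'\beta}/(1+e^{x_i'\beta})$. The true model $t$ is the support of $\beta$. Both $\beta$ and $\Sigma$ are unknown. The design matrix $X$ has rows $x_i'$ and columns $X_1,\dots,X_p$.

### 2.2 Sweep algorithms

An *$(M,R)$-algorithm* has a state of $M$ bits and reads $X_1,\dots,X_p$, in this order, $R$ times. It has free access to the responses and to an unlimited random seed. On reading $X_j$, it replaces its state by any measurable function of the state, $X_j$, the responses, the seed and the current time. It then outputs a model $\hat t$ as a function of the final state, the responses and the seed. Sweeps used for initialization count toward $R$.

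Skinny Gibbs is of this form when it is run in finite precision with model size at most $n$. It can store the active columns and the latent variables. Its update of the inclusion indicators is one sweep, and each inactive coefficient can be drawn when its predictor is reached. Its state therefore consists of $O(n^2)$ numbers and indices.

### 2.3 Accelerated screening algorithm

For the upper bound we apply Nesterov's method to $f(\theta)=|y-X\theta|^2/(2n)$ on a growing set of predictors. The parameters $s,\lambda,\varepsilon$ are those of Section 3. Put $\beta_*=n^{-1/2+3\varepsilon}/6$ and $I=\lceil40\lambda^{-1/2}\rceil$. Define $\kappa_0=1$ and $\kappa_k>0$ by $(1-\kappa_k)/\kappa_k^2=1/\kappa_{k-1}^2$, so that $\kappa_k\le2/(k+2)$.

Start from $\theta=0$ and $r=\lambda^{-1/2}$. While $r\ge\beta_*/2$, do the following.

(a) Put $s_r=\min(s,r^2/\beta_*^2)$ and $T_0=\{j:|\theta_j|>r/(2\sqrt{s_r})\}$. Let $\theta^0=z^0$ be $\theta$ with the entries outside $T_0$ set to zero.

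(b) For $k=0,\dots,I-1$, put $w^k=(1-\kappa_k)\theta^k+\kappa_kz^k$. In one sweep, find the $m=\lceil(48/\lambda)^2s_r\rceil$ indices outside $T_k$ with the largest $|\nabla_jf(w^k)|$, and add them to form $T_{k+1}$. With $g^k$ the restriction of $\nabla f(w^k)$ to $T_{k+1}$, set
$$\theta^{k+1}=w^k-g^k/3,\qquad z^{k+1}=z^k-g^k/(3\kappa_k).$$

(c) Set $\theta=\theta^I$ and halve $r$.

The output is $\{j:|\theta_j|>\beta_*/2\}$.

## 3 Theoretical results

**Notations:** Fix $0<\varepsilon\le1/40$. Constants $C$ and $O(\cdot)$ depend only on $\varepsilon$, and $n$ is sufficiently large. We write $|\cdot|$ for Euclidean norm or cardinality. The constant $K=K(\varepsilon)$ is fixed in the proof.

**Condition 3.1** (On the Dimensions). *$p\ge n^K$, $\log p\le n^\varepsilon$, $n^\varepsilon\le s\le n^{1-8\varepsilon}$ and $n^{-\varepsilon}\le\lambda\le1/2$.*

**Condition 3.2** (On the Design and the Signal). *$\Sigma$ has unit diagonal and eigenvalues in $[\lambda,2]$. Moreover,*
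$$1\le|t|\le s,\qquad\beta'\Sigma\beta\le1,\qquad\min_{j\in t}|\beta_j|\ge n^{-1/2+3\varepsilon}.$$

Let $\mathcal C$ be the class of models (1) that satisfy Condition 3.2, and put
$$M_n=\left\lfloor p\max(1,s^2/n)\,n^{-16\varepsilon}\right\rfloor.$$

**Theorem 3.3.** *Under Condition 3.1, every $(M,R)$-algorithm with $M\le M_n$ and $R\le(\varepsilon/10)\lambda^{-1/2}\log n$ satisfies*
$$\inf_{\mathcal C}P[\hat t=t]\le C/\log n.$$

**Theorem 3.4.** *Under Condition 3.1, the algorithm of Section 2.3 satisfies $\inf_{\mathcal C}P[\hat t=t]\to1$. It uses at most $41\lambda^{-1/2}\log n$ sweeps and can be run with $O(n^2\log n)$ bits.*

**Corollary 3.5.** *Assume Condition 3.1. Suppose that a posterior $\Pi$ on models satisfies $\inf_{\mathcal C}\mathbb E\,\Pi(t\mid\text{data})\to1$. Let $Z$ be the output of a sampler that is an $(M,R)$-algorithm, with $M$ and $R$ as in Theorem 3.3. Then*
$$\sup_{\mathcal C}\ \mathbb E\,\big\|P[Z\in\cdot\mid\text{data}]-\Pi(\cdot\mid\text{data})\big\|_{TV}\to1.$$

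The corollary holds because the distance is at least $\Pi(t\mid\text{data})-P[Z=t\mid\text{data}]$.

**Remark 1** (Methods covered). Theorem 3.3 applies to Skinny Gibbs, with $O(\log n)$-bit numbers, for every $s$ in Condition 3.1 and every choice of prior parameters. When $s\ge n^{1/2+9\varepsilon}$, it also applies to all sweep algorithms that keep $O(p)$ such numbers. Taking $\lambda=n^{-\varepsilon}$ shows that none of these methods is uniformly consistent in polylogarithmically many sweeps.

**Remark 2** (Linear regression). The proof of Theorem 3.3 conditions on $y$ and never uses its distribution. If $y_i\sim N(0,1/4)$ in (1), the data follow a Gaussian linear regression with the same support. The lower bound holds for that model as well.

**Remark 3** (Scope). The fixed order is part of the model, and we claim nothing for algorithms that may reorder the predictors. Our $K(\varepsilon)$ is large. The class $\mathcal C$ also differs from that of Narisetty, Shen and He (2019), who assume bounded predictors and $|t|$ below $\sqrt n$. Theorem 3.3 does not rely on their consistency theorem.

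### 3.1 Comparisons with existing results

The factor $\lambda^{-1/2}$ and the tridiagonal matrix in our construction come from the lower bounds for first-order optimization (Nemirovski and Yudin 1983; Nesterov 2004). Arjevani and Shamir (2015) transferred these bounds to communication rounds. Chen, Luo and Zhang (2017) did so for data partitioned by predictors, which is the setting closest to ours. Their many-round bounds restrict the vectors that an algorithm may form. Theorem 3.3 restricts only the storage and the order of reading.

Memory lower bounds for regression include Steinhardt and Duchi (2015), Sharan, Sidford and Valiant (2019), and Dagan, Kur and Shamir (2019). Dagan and Shamir (2018) and Garg et al. (2026) treat the detection of correlations and planted structures. These works stream the observations, and do not determine how the number of sweeps over the predictors depends on the eigenvalues.

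For memory below $p$ bits, our argument is a Gaussian form of pointer chasing (Nisan and Wigderson 1993; Guruswami and Onak 2016). The main new ingredient is Proposition A.1 for larger memory. Its partition step adapts the density-restoring partitions of Göös, Pitassi and Watson (2017). Hypercontractivity has been used in communication bounds before, notably by Gavinsky et al. (2007).

Theorem 3.4 uses familiar ideas and is included to show that the lower bound is tight. Accelerated rates for sparse least squares were obtained by Lin and Xiao (2015). Least squares was used for sparse discriminant analysis by Mai, Zou and Yuan (2012).

## 4 Conclusion

On the class studied here, consistent selection by fixed-order sweeps takes order $\lambda^{-1/2}\log n$ sweeps, for every memory size between $Cn^2\log n$ and $M_n$ bits. No choice of prior, sampler or sketch improves this order. It remains open whether the bound extends to memory near $ps$ for every $s$, and to algorithms that choose their own order.

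## Supplementary materials

Let $\gamma$ be the standard Gaussian law on $\mathbb R^n$, and let $\|\cdot\|_q$ be the norm of $L^q(\gamma)$. Let $K_\rho(x,v)$ be the density of $N(\rho x,(1-\rho^2)I)$ at $v$ with respect to $\gamma$. It is symmetric in $x$ and $v$. We use three standard facts.

**(G1)** (Nelson 1973.) Let $W_d$ be the squared norm of the degree-$d$ Hermite component of $r$. Then $\sum_d\theta^dW_d\le\|r\|_{1+\theta}^2$ for $0\le\theta\le1$. A polynomial $H$ of degree $d$ satisfies $\|H\|_q\le(q-1)^{d/2}\|H\|_2$ for $q\ge2$.

**(G2)** (Borell 1975.) If $\gamma(B)\ge1/2$, the points at distance more than $x$ from $B$ have measure at most $e^{-x^2/2}$. Also, $\gamma(|v|>2\sqrt n)\le e^{-n/2}$.

**(G3)** Let $\gamma_i=N(m_i,\sigma_i^2I)$, $i=1,2$, with $|m_i|^2=O(\varphi n)$, $|\sigma_i^2-1|=O(\varphi)$ and $\varphi\to0$. Then $\gamma_1(B)\le e^{C\varphi n}\gamma_2(B)^{1/2}$ for every $B$. This follows from the Cauchy–Schwarz inequality and a Gaussian integral.

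### Part A: Proof of Theorem 3.3

We hide a chain of blocks of predictors. Only the first block is correlated with the response, and each block is correlated only with its neighbors. The blocks appear in reverse order. We show that a sweep advances at most one step along the chain.

We may take $M=M_n$. Put
$$L=\lfloor(\varepsilon/4)\lambda^{-1/2}\log n\rfloor,\quad P=\lfloor p/L\rfloor,\quad c=2L^2M,$$
$$\zeta=n^{-\varepsilon},\quad\delta=n^{-2\varepsilon/3},\quad\alpha=\sqrt{1-\lambda}.$$
Note that $L\le n^{\varepsilon/2}\log n$. There are two cases.

- *Case 1:* $s^2\le n^{1+6\varepsilon}$. Put $b=1$ and $\varphi=0$.
- *Case 2:* $s^2>n^{1+6\varepsilon}$. Put $b=\lfloor s/L\rfloor$ and $\varphi=\zeta^3\lambda b/n$.

In both cases put $\eta=\delta^2n^{-\varphi n}$.

#### A.1 The models

Divide the first $LP$ columns into segments $A_L,A_{L-1},\dots,A_1$ of $P$ columns each, in this order. The remaining columns are independent standard Gaussians. In segment $l$, let $a_l$ be $b^{-1/2}$ times the indicator of a uniformly random set of $b$ columns. With independent $e_l,G_l\sim\gamma$, put
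$$v_l=(e_{l-1}-e_l)/\sqrt2,\qquad u_l=\alpha v_l+\sqrt\lambda\,G_l.$$

Define a law $\mathbf P_j$ as follows. For $l\le j$, the matrix $A_l$ is standard Gaussian conditioned on $A_la_l=u_l$. For $l>j$, it is an independent standard Gaussian matrix. Finally, add $ya_1'/2$ to $A_1$.

Given the $a_l$, this is model (1) with $\Sigma\beta=a_1/2$. On the span of $a_1,\dots,a_j$, the matrix $\Sigma$ is tridiagonal with diagonal $1$ and off-diagonal $-\alpha^2/2$. On the orthogonal complement it is the identity. So it has unit diagonal and eigenvalues in $[\lambda,2]$.

Define $\omega>0$ by $\cosh\omega=\alpha^{-2}$, so that $\omega\le2\sqrt\lambda$. Solving the tridiagonal system gives
$$\beta=\alpha^{-2}\sum_{l\le j}\frac{\sinh((j+1-l)\omega)}{\sinh((j+1)\omega)}\,a_l.$$
Hence $|t|=jb\le s$ and $\beta'\Sigma\beta\le1$. Every nonzero coefficient is at least
$$\frac{e^{-L\omega}}{(L+1)\sqrt b}\ge\frac{n^{-\varepsilon/2}}{2\sqrt{Ls}}\ge n^{-1/2+3\varepsilon}.$$
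Thus each $\mathbf P_j$ is a mixture of models in $\mathcal C$.

#### A.2 What a message reveals about one segment

Let $\Gamma$ be the standard Gaussian law on $n\times P$ matrices. Take $A\sim\Gamma$, an independent $a$ as above, and $v=\alpha Aa+\sqrt\lambda G$ with an independent $G\sim\gamma$. Then $(A,v)$ has the law of $(A_l,v_l)$ under $\mathbf P_j$ for $2\le l\le j$. Write $\Gamma(F\mid v)$ for the conditional probability that $A\in F$.

**Proposition A.1.** *There is a set $\mathcal G$ with $\Gamma(\mathcal G)\ge1-\delta$ for which the following holds. For every event $F$ there is a finite measure $\nu_F$ on a space of summaries $h$. Each summary carries a vector $z_h$, a number $\rho_h$ and a set $B_h\subset\mathbb R^n$, and:*

*(P1) $|z_h|\le2\sqrt n$, $0\le\rho_h\le\sqrt{2\varphi}$ and $\gamma(B_h)\le\eta^2$.*

*(P2) For all $|\xi|\le3\sqrt n$ and $|\sigma|\le\sqrt{2\varphi}$,*
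$$\int K_{\sigma\rho_h}(z_h,\xi)\,\nu_F(dh)\ge(1-\delta)\big(\Gamma(F\cap\mathcal G)-e^{-c}\big).$$

*(P3) For almost every $v$,*
$$\Gamma(F\mid v)\ge(1-\delta)\int K_{\rho_h}(z_h,v)\,1\{v\notin B_h\}\,\nu_F(dh).$$

By (P3), learning that $A\in F$ acts like a very noisy observation $z_h$ of $v$. By (P2), two such observations cannot detect a correlation between segments. The proposition is proved in Part B.

#### A.3 One step per sweep

Condition on the responses, the seed and the leftover columns, so that the algorithm is deterministic. Let $\Pi_l$ be the list of its states at the ends of segments, up to the moment just before it reads $A_l$ in sweep $l$. It takes at most $2^{L^2M}$ values.

For a value $w$, let $F_i(w)$ be the set of matrices that, placed in segment $i$, produce all the transitions of that segment recorded in $w$. Then
$$\{\Pi_l=w\}=\bigcap_i\{A_i\in F_i(w)\}.$$
Given the $e$'s, the segments are independent. Write $p_i(w)$ for the conditional probability of $A_i\in F_i(w)$ given $v_i$, when segment $i$ belongs to the chain.

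Call $e$ *unsafe* for $h$ if $|e|>2\sqrt n$ or
$$\gamma\{e':(e-e')/\sqrt2\in B_h\}>\eta.$$
By Markov's inequality and (G2), the unsafe set $U_h$ has measure at most $2\eta$. Define
$$\Psi_F(e)=\int K_{\rho_h/\sqrt2}(z_h,e)\,1\{e\notin U_h\}\,\nu_F(dh),$$
and, for values $w$ of $\Pi_l$,
$$\mu_l(w)=\mathbb E\Big[\Psi_{F_l(w)}(e_{l-1})\prod_{i<l}p_i(w)\Big]\prod_{i>l}\Gamma(F_i(w)).$$

When $l=1$, segment 1 has not been read and $F_1(w)$ is the whole space. In this case use a single summary of mass one, with $z=0$, $\rho=0$ and $B=\emptyset$. Then (P3) holds trivially, and $\mu_1$ has mass at least $1-\delta$.

**Lemma A.2.** *Let $e'\sim\gamma$ and $v=(e-e')/\sqrt2$. For all $e$ and all events $F,F'$,*
$$\mathbb E\,\Gamma(F\mid v)\ge(1-3\delta)\Psi_F(e),\tag{2}$$
$$\mathbb E\big[\Gamma(F\mid v)\Psi_{F'}(e')\big]\ge(1-4\delta)\Psi_F(e)\big(\Gamma(F'\cap\mathcal G)-e^{-c}\big).\tag{3}$$

*Proof.* Fix summaries $h=(z,\rho,B)$ and $h'=(z',\rho',B')$ with $e\notin U_h$. Regard $z$ and $z'$ as conditionally independent Gaussian observations of $v$ and $e'$, with correlations $\rho$ and $\rho'/\sqrt2$. Bayes' formula gives
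$$K_\rho(z,v)K_{\rho'/\sqrt2}(z',e')\,\gamma(de')=K_{\rho/\sqrt2}(z,e)\,K_{\sigma\rho'}(z',\xi)\,\tilde\gamma(de'),$$
where
$$\xi=\frac{z-\rho e/\sqrt2}{\sqrt{1-\rho^2/2}},\qquad\sigma=\frac{-\rho}{2\sqrt{1-\rho^2/2}},$$
and $\tilde\gamma$ is the law of $e'$ given $(e,z,z')$.

The law $\tilde\gamma$ is Gaussian, with squared mean norm $O(\varphi n)$ and covariance $(1+O(\varphi))I$. The set of $e'$ with $v\in B$ or $e'\in U_{h'}$ has $\gamma$-measure at most $3\eta$. By (G3), its $\tilde\gamma$-measure is at most $2\delta$. Therefore
$$\mathbb E\big[K_\rho(z,v)1\{v\notin B\}K_{\rho'/\sqrt2}(z',e')1\{e'\notin U_{h'}\}\big]\ge(1-2\delta)K_{\rho/\sqrt2}(z,e)K_{\sigma\rho'}(z',\xi).$$

We have $|\xi|\le3\sqrt n$ and $|\sigma|\le\sqrt{2\varphi}$. Integrating over $h'$ with (P2), and then over $h$ with (P3), proves (3). Taking $\rho'=0$ and omitting the integral over $h'$ proves (2). ∎

By (2),
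$$\mathbf P_l[\Pi_l=w]\ge(1-3\delta)\mu_l(w).\tag{4}$$

Between $\Pi_l$ and $\Pi_{l+1}$, the algorithm reads every segment except $A_{l+1}$. So the set $F'=F_{l+1}(w)$ is the same for all extensions $w'$ of $w$. The products $\prod_{i\ne l+1}F_i(w')$ partition $\prod_{i\ne l+1}F_i(w)$. Summing over $w'$ and applying (3) to the integral over $e_l$, we obtain
$$\sum_{w'\text{ extends }w}\mu_{l+1}(w')\ge(1-4\delta)\mu_l(w)\left(1-\frac{\Gamma(F'\setminus\mathcal G)+e^{-c}}{\Gamma(F')}\right).\tag{5}$$
Terms with $\Gamma(F')=0$ have $\mu_l(w)=0$ and can be omitted.

Under $\mathbf P_l$, the matrix $A_{l+1}$ is independent of the other segments and has law $\Gamma$. By (4), the sum over $w$ of $\mu_l(w)$ times the fraction in (5) is therefore at most
$$2\big(\Gamma(\mathcal G^c)+2^{L^2M}e^{-c}\big)=O(\delta).$$

Iterating (5) shows that $\mu_l$ has mass at least $1-O(L\delta)$. Iterating it from $l$ to $j$, and then using (4) at $j$, shows that
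$$\sum_w\big(\mu_l(w)-\mathbf P_j[\Pi_l=w]\big)_+=O(L\delta)\qquad(l\le j\le L).$$
Thus the laws of $\Pi_l$ under $\mathbf P_l,\dots,\mathbf P_L$ are within total variation distance $O(L\delta)$ of one another.

Take $l=R+1\le L/2$. The output is determined by $\Pi_l$ and the variables on which we conditioned. Under $\mathbf P_j$, a correct output must meet exactly the segments $1,\dots,j$. These events are disjoint for different $j$. Hence, for some $j$, the success probability is at most $2/L+O(L\delta)\le C/\log n$. The same bound holds for some model in the mixture $\mathbf P_j$. ∎

### Part B: Proof of Proposition A.1

#### B.1 Case 1

Let $\mathcal G$ be the whole space. If $\Gamma(F)<e^{-c}$, take $\nu_F=0$.

Otherwise, $\Gamma(\cdot\mid F)$ has relative entropy at most $c$ with respect to $\Gamma$. By superadditivity and convexity, a uniformly chosen column has relative entropy at most $c/P$ with respect to $\gamma$. The same is then true of $v$, whose density given $F$ is $g(v)=\Gamma(F\mid v)/\Gamma(F)$. Since $M\le pn^{-10\varepsilon}$, Pinsker's inequality gives
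$$\|g-1\|_1\le\sqrt{2c/P}\le\delta^6.$$
Take one summary of mass $\Gamma(F)$, with $z=0$, $\rho=0$ and $B=\{g<1-\delta\}$. Then $\gamma(B)\le\delta^5\le\eta^2$, and (P1)–(P3) hold.

#### B.2 Two lemmas for Case 2

Put $D=\zeta\lambda b$ and $Q=\zeta^2\lambda b$. The parameter choices give
$$b\ge\sqrt n,\quad\varphi n=\zeta Q,\quad\varphi b\ge n^\varepsilon/\log^2n,\quad D\ge2\log(eP),\quad4c/D\le\zeta\varphi P.\tag{6}$$

Call a nonnegative measure $\pi$ *$(d,\epsilon)$-matched* if $|\pi(H)-\gamma(H)|\le\epsilon\|H\|_2$ for every polynomial $H$ of degree at most $d$. Put
$$k_0=\lceil5/\varepsilon\rceil,\quad d_1=4k_0,\quad d_2=\lceil2(d_1+22)/\varepsilon\rceil,\quad q=2\lceil1/\varepsilon\rceil,\quad K=qd_2+30.$$

**Lemma B.1.** *Let $\pi$ be $(d_1,n^{-10})$-matched. Let $\psi$ be a polynomial of degree at most two, with $\|\psi\|_2=O(\zeta)$ and $\gamma(e^\psi)=1$. Then $\pi(e^\psi)\ge1-n^{-9}$.*

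*Proof.* Put $H=\sum_{i<2k_0}\psi^i/i!$. Taylor's theorem gives $0\le e^\psi-H\le\psi^{2k_0}(1+e^\psi)$. By (G1), the norms $\|H\|_2$ and $\|e^\psi\|_2$ are bounded, and $\|\psi^{2k_0}\|_2=O(n^{-10})$. Hence
$$\pi(e^\psi)\ge\pi(H)\ge\gamma(H)-O(n^{-10})\ge1-O(n^{-10}).\qquad∎$$

**Lemma B.2.** *Suppose that $0\le r\le e^D$, $\gamma(r)\le1$, and $r\gamma$ is $(d_2,n^{-11})$-matched. If $0<\tau\le(\lambda b)^{-1/2}$, then*
$$\gamma\Big\{\xi:\int K_\tau(x,\xi)r(x)\gamma(dx)<1-n^{-9}\Big\}\le e^{-Q/2}.$$

*Proof.* Let $W_d$ be the Hermite weights of $r-1$. Matching gives $\sum_{d\le d_2}W_d\le n^{-22}$. Since $\gamma(r^{1+1/D})\le e$, (G1) gives $\sum_{d\ge1}D^{-d}W_d\le e^2$.

Put $r_\xi(x)=r(\tau\xi+\sqrt{1-\tau^2}\,x)$. Averaged over $\xi\sim\gamma$, the Hermite weight of $r_\xi-1$ in degrees up to $d_1$ equals
$$\sum_dW_d\sum_{i\le\min(d,d_1)}\binom di(1-\tau^2)^i\tau^{2(d-i)}.$$
This is at most
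$$n^{-22}+n^{d_1}\sum_{d>d_2}(2\zeta)^dD^{-d}W_d\le9n^{-22}.$$
So $r_{\xi_0}\gamma$ is $(d_1,n^{-10})$-matched for all $\xi_0$ in a set of measure at least $1/2$.

Suppose that $|\xi-\xi_0|\le\zeta/\tau$ for such a $\xi_0$, and put $\theta=\tau(\xi-\xi_0)/\sqrt{1-\tau^2}$. Then $|\theta|\le2\zeta$, and the integral in the lemma equals
$$\int e^{\theta'x-|\theta|^2/2}\,r_{\xi_0}(x)\gamma(dx).$$
By Lemma B.1, it is at least $1-n^{-9}$. By (G2), the remaining $\xi$ have measure at most $e^{-\zeta^2/(2\tau^2)}\le e^{-Q/2}$. ∎

#### B.3 The construction for Case 2

We separate the columns about which $F$ is very informative from the rest. The hidden columns of the first kind go into the summary. The sum of the other hidden columns behaves as if it were Gaussian.

**Step 1: typical matrices.** Let $\mathcal G$ consist of the matrices such that:

(i) the empirical law of the columns is $(qd_2,n^{-13})$-matched;

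(ii) the sum of any $i\le b$ distinct columns has norm at most $2\sqrt{ni}$.

Expanding in the Hermite basis and using Markov's inequality, (i) fails with probability at most $(n+1)^{qd_2}n^{26}/P$. By (G2), (ii) fails with probability at most $bP^be^{-n/2}$. Thus $\Gamma(\mathcal G)\ge1-\delta$.

In the rest of this part, $A_j$ denotes column $j$ of $A$. On the ball $|x|\le2\sqrt n$, a polynomial of degree at most $d_2$ satisfies $|H(x)|\le Cn^{d_2}\|H\|_2$. Consequently,

$(*)$ removing mass $O(P^{-1/2})$ from a measure on this ball changes its matching error in degree $d_2$ by at most $n^{-13}$.

**Step 2: regular events.** Put $N=\lceil\sqrt P\rceil$. For an event $F$ and an index set $J$, call $(F,J)$ *regular* if
$$\Gamma\big(\#\{j\notin J\cup I:A_j\in S(A_I)\}\ge N\ \big|\ F\big)\le e^{-N}\tag{7}$$
for every tuple $I$ of at most $b$ distinct indices and every measurable family of sets $S(\cdot)$ with $\gamma(S(\cdot))\le e^{-D}$.

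Start from an event $F$ with $\Gamma(F)\ge e^{-c}$ and from $J=\emptyset$. If (7) fails, there is a fixed set $J'$ of $N$ indices outside $J\cup I$ whose columns all lie in $S(A_I)$ with conditional probability at least $(eP)^{-N}$. Intersect $F$ with this event, add $I\cup J'$ to $J$, and repeat.

After $i$ repetitions,
$$e^{-c}(eP)^{-Ni}\le\Gamma(F)\le e^{-DNi}.$$
For the upper bound, integrate out the sets $J'$ in reverse order. Each consists of columns that appear in no earlier constraint. By (6), $Ni\le2c/D$. So the process stops at a regular pair with $\Gamma(F)\ge e^{-2c}$ and $|J|\le4c/D\le\zeta\varphi P$.

Now let $F$ be arbitrary. Remove regular pieces from $F\cap\mathcal G$ until measure less than $e^{-c}$ remains. This takes finitely many steps. We construct a measure for each piece and let $\nu_F$ be their sum. From now on, $(F,J)$ is one regular piece, contained in $\mathcal G$.

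**Step 3: a split that preserves moments.** We claim that for each $A\in\mathcal G$ there are weights $\chi_j\in[0,1]$, equal to one on $J$, such that
$$\sum_j\chi_jH(A_j)=\varphi\sum_jH(A_j)\quad\text{whenever }\deg H\le d_2.\tag{8}$$

Let $\|H\|_2=1$. By (i) and (G1), the empirical mean of $H^2$ is at least $1/2$, and those of $H^4$ and $H^q$ are bounded. Hölder's inequality and $\zeta\varphi\ge1/n$ give
$$\frac1P\sum_j|H(A_j)|\ge\frac1C,\qquad\frac1P\sum_{j\in J}|H(A_j)|\le C(\zeta\varphi)^{1-1/q}=o(\varphi).$$
Hence
$$(1-\varphi)\sum_{j\in J}|H(A_j)|\le\varphi\sum_{j\notin J}|H(A_j)|.$$

The right side is the support function of the compact convex set of functionals $H\mapsto\sum_{j\notin J}g_jH(A_j)$ with $|g_j|\le\varphi$. By separation, this set contains the functional $H\mapsto-(1-\varphi)\sum_{j\in J}H(A_j)$. Putting $\chi_j=\varphi+g_j$ outside $J$ proves (8). We take the solution of least norm, which is measurable in $A$.

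**Step 4: drawing the hidden columns.** Draw $A\sim\Gamma(\cdot\mid F)$ and $k\sim\mathrm{Bin}(b,\varphi)$. Draw $k$ indices independently with probabilities $\chi_j/(\varphi P)$. Then draw $b-k$ indices independently with probabilities $(1-\chi_j)/((1-\varphi)P)$. Kill the process at the first repeated index. Let $x_1,\dots,x_b$ be the columns drawn.

A uniform tuple of $b$ distinct indices gives each such tuple probability at least $P^{-b}$. Insert $1=\chi_j+(1-\chi_j)$ for each index and use symmetry. This shows that the law of $Aa$ given $F$ dominates the killed law of $\sum_ix_i/\sqrt b$.

Given $A$, $k$ and the earlier indices, the killed law of $x_i$ is $(d_2,n^{-12})$-matched, by (i), (8) and $(*)$. Matching is preserved by mixtures. So the same holds given only $k$, survival and the earlier vectors.

The summary is $h=(k,x_1,\dots,x_k)$, with
$$z_h=k^{-1/2}\sum_{i\le k}x_i,\qquad\rho_h=\alpha\sqrt{k/b}.$$
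We keep only $\varphi b/2\le k\le2\varphi b$. By Chebyshev's inequality and (6), this discards probability $o(\delta)$. The first two bounds in (P1) now hold.

**Step 5: bounding the later densities.** Fix $k$, and call $(x_1,\dots,x_{i-1})$ the history at step $i$. For $i>k$, let $\tilde r_i$ be the conditional subprobability density of $x_i$ with respect to $\gamma$, given the history and survival so far. The set $S=\{\tilde r_i>e^D\}$ depends only on the history and has measure at most $e^{-D}$.

Let $\mathcal E_i$ be the event that at least $N$ unused columns outside $J$ lie in $S$. By (7) and a union bound over the used indices, it has probability at most $P^be^{-N}$. Call a history *exceptional* if $\mathcal E_i$ has conditional probability above $P^{-1/2}$. The probability of ever meeting an exceptional history is at most $bP^{b+1}e^{-N}\le e^{-2n^2}$.

At any other history, $\tilde r_i$ gives $S$ mass at most $2N/P+P^{-1/2}$, because these draws never use $J$. Put $r_i=\tilde r_i1_{S^c}$ there, and put $r_i=0$ at exceptional histories. By $(*)$, Lemma B.2 applies to $r_i$ at every history that is not exceptional.

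Discard the summaries given which an exceptional history has probability above $e^{-n^2}$. They have total probability at most $e^{-n^2}$. The measure attached to the piece is $\Gamma(F)$ times the killed law of the remaining summaries.

**Step 6: proof of (P2).** Fix $A$ and $k$. Put $\varrho=\sigma\rho_h$, so that $|\varrho|\le2\varphi$. The chain rule for Gaussian densities gives
$$K_\varrho(z_h,\xi)=\prod_{i\le k}K_{\tau_i}(x_i,\xi_i),$$
where
$$\tau_i=\frac{\varrho}{\sqrt{k-\varrho^2(i-1)}},\qquad\xi_i=\frac{\xi-\varrho k^{-1/2}\sum_{j<i}x_j}{\sqrt{1-\varrho^2(i-1)/k}}.$$

By (ii), $|\xi_i|\le4\sqrt n$. Also $\tau_i^2n\le16\varphi n/b\le\zeta^2$. The function
$$\log K_\tau(x,\xi)=-\frac n2\log(1-\tau^2)+\frac{2\tau x'\xi-\tau^2|x|^2-\tau^2|\xi|^2}{2(1-\tau^2)}$$
is quadratic in $x$, and at $(\tau_i,\xi_i)$ its $L^2(\gamma)$ norm is $O(\zeta)$. By Lemma B.1, each factor has killed conditional expectation at least $1-n^{-9}$. So the product has expectation at least $1-n^{-8}$.

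Since $K_\varrho(z_h,\xi)\le e^{3n}$, the summaries discarded in Step 5 contribute at most $e^{3n-n^2}$. Averaging over $A$ and $k$, the piece contributes at least $(1-\delta)\Gamma(F)$ to the integral in (P2). Summing over the pieces proves (P2).

**Step 7: proof of (P3) and the rest of (P1).** Fix a retained summary $h$. Let $\mathbb E_0$ denote expectation when $x_{k+1},\dots,x_b,G$ are independent standard Gaussians, and put
$$v=\alpha b^{-1/2}\sum_{i\le b}x_i+\sqrt\lambda\,G.$$
Under $\mathbb E_0$, the law of $v$ is $\gamma_h=K_{\rho_h}(z_h,\cdot)\gamma$. Put
$$Y_i=\prod_{k<j\le i}r_j(x_j),\qquad g(v)=\mathbb E_0[Y_b\mid v],\qquad B_h=\{g<1-n^{-7}\}.$$
The killed law of $v$ given $h$ dominates $g\gamma_h$. Together with Step 4, this proves (P3).

It remains to bound $\gamma(B_h)$. Put $V_i=\mathbb E_0[Y_i1\{v\in B_h\}]$, so that $V_k=\gamma_h(B_h)$. Given the history at step $i$, the vector $v$ is an invertible affine function of its standardized residual $\xi\sim\gamma$. The squared correlation between $\xi$ and $x_i$ is
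$$\tau^2=\frac{\alpha^2/b}{1-\alpha^2(i-1)/b}\le\frac1{\lambda b}.$$

Suppose that the history is not exceptional. By Lemma B.2, the conditional mean of $r_i(x_i)$ given the history and $\xi$ is at least $1-n^{-9}$, outside a set of $\xi$ of measure at most $e^{-Q/2}$. Moreover, $\mathbb E_0Y_{i-1}\le1$, and exceptional histories contribute at most $e^{-n^2}$ to this expectation. Therefore
$$V_i\ge(1-n^{-9})V_{i-1}-2e^{-Q/2}.$$

Iterating, and using the definition of $B_h$,
$$(1-n^{-8})\gamma_h(B_h)-2ne^{-Q/2}\le V_b\le(1-n^{-7})\gamma_h(B_h).$$
Thus $\gamma_h(B_h)\le4n^8e^{-Q/2}$. By (G3) and $\varphi n=\zeta Q$, we get $\gamma(B_h)\le e^{-Q/5}\le\eta^2$. ∎

### Part C: Proof of Theorem 3.4

Let $\hat\theta$ be the least squares estimate supported on $t$, and put $\xi=\sqrt{2\log p/n}$. We first show that the following hold with probability tending to one, uniformly over $\mathcal C$.

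(C1) Principal submatrices of $X'X/n$ of size at most $n^{1-2\varepsilon}$ have eigenvalues in $[\lambda/2,3]$.

(C2) $\nabla f(\hat\theta)$ vanishes on $t$, and its other entries are at most $\xi$ in absolute value.

(C3) $\min_{j\in t}|\hat\theta_j|\ge\beta_*$.

*Proof of (C1).* The rows have covariance $\Sigma+\Sigma\beta\beta'\Sigma/4$, with eigenvalues in $[\lambda,5/2]$. After whitening, every subvector is uniformly sub-Gaussian. For $d$ fixed columns and $d+u\le n$, the whitened sample covariance is within $C\sqrt{(d+u)/n}$ of the identity, except with probability $2e^{-u}$ (Vershynin 2018, Theorem 4.6.1). A union bound proves (C1), since $n^{1-2\varepsilon}\log p=o(n)$.

*Proof of (C2).* For $j\notin t$, the vector $X_j-X_t\Sigma_{tt}^{-1}\Sigma_{tj}$ has independent centered Gaussian entries of variance at most one. It is independent of $(y,X_t)$. The residual $y-X\hat\theta$ is orthogonal to $X_t$ and has norm at most $\sqrt n/2$. A Gaussian tail bound and a union bound give (C2).

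*Proof of (C3).* Put $d=\Sigma_{tt}^{1/2}\beta_t$ and $\hat d=\Sigma_{tt}^{1/2}\hat\theta_t$. The population value of $\hat d$ is $d/(4+|d|^2)$, and the sample gradient there has mean square $O(|t|/n)$. By Markov's inequality and the covariance bound above, the error of $\hat d$ is $O(\sqrt{|t|\log n/n})$ with probability tending to one.

Write $\hat d=\hat c\,d+d_\perp$ with $d_\perp\perp d$. Since $|d|\ge6\beta_*\sqrt{\lambda|t|}$, we have $\hat c\ge1/5-o(1)$. The law of $\hat d$ is invariant under orthogonal maps that fix $d$, so the direction of $d_\perp$ is uniform. Concentration on the sphere then bounds every entry of $\Sigma_{tt}^{-1/2}d_\perp$ by $O(\log n/\sqrt{\lambda n})=o(\beta_*)$. This proves (C3).

*Convergence.* Assume (C1)–(C3). We show by induction that $|\theta-\hat\theta|\le r$ at the start of each cycle (a)–(c). This holds initially, because $|\hat\theta|^2\le1/(2\lambda)$.

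Step (a) gives $|T_0\setminus t|\le4s_r$. It also gives $|t\setminus T_0|\le4s_r$. This is trivial when $s_r=s$, and follows from (C3) otherwise. Consequently $|z^0-\hat\theta|\le2r$. All sets used below have size $O(s\lambda^{-5/2})$, so (C1) applies to them.

Put $\Delta=|w^k-\hat\theta|$. By the choice of $T_{k+1}$, the entries of $\nabla f(w^k)$ outside it are at most $\xi+3\Delta/\sqrt m$ in absolute value. Strong convexity gives
$$f(w^k)-f(\hat\theta)\le\langle g^k,w^k-\hat\theta\rangle+2\sqrt{s_r}\Big(\xi+\frac{3\Delta}{\sqrt m}\Big)\Delta-\frac\lambda4\Delta^2\le\langle g^k,w^k-\hat\theta\rangle+\frac{8s_r\xi^2}{\lambda}.$$
Convexity and smoothness give
$$f(w^k)-f(\theta^k)\le\langle g^k,w^k-\theta^k\rangle,\qquad f(\theta^{k+1})\le f(w^k)-|g^k|^2/6.$$

Put $f_k=f(\theta^k)-f(\hat\theta)-8s_r\xi^2/\lambda$. Combining the three inequalities,
$$f_{k+1}-(1-\kappa_k)f_k\le\kappa_k\langle g^k,z^k-\hat\theta\rangle-\frac{|g^k|^2}6=\frac{3\kappa_k^2}2\big(|z^k-\hat\theta|^2-|z^{k+1}-\hat\theta|^2\big).$$
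Dividing by $\kappa_k^2$ and summing yields $f_I\le24r^2/I^2\le0.015\lambda r^2$.

On the other hand, (C1) and (C2) give
$$f(\theta^I)-f(\hat\theta)\ge\frac\lambda4|\theta^I-\hat\theta|^2-\xi\sqrt{|T_I\setminus t|}\;|\theta^I-\hat\theta|.$$
We have $s_r\xi^2\le72r^2n^{-5\varepsilon}$ and $|T_I\setminus t|=O(s_r\lambda^{-5/2})$. So $s_r\xi^2/\lambda=o(\lambda r^2)$ and $\xi\sqrt{|T_I\setminus t|}=o(\lambda r)$. It follows that $|\theta^I-\hat\theta|\le r/2$, which completes the induction. At termination the error is below $\beta_*/2$, and (C3) shows that the output is $t$.

*Resources.* There are at most $\log n$ cycles, each with at most $41\lambda^{-1/2}$ sweeps. At most $n$ indices are added in total. Round every entry of $X$ to precision $n^{-10}$ as it is read. With probability tending to one, all entries are at most $n$ in size, and the rounding changes the quantities in (C1) and (C2) by at most $n^{-5}$. The slack in the estimates above absorbs this change.

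All iterates are functions of the responses, the added indices, the times at which they were added, and their rounded columns. These indices, times and columns take $O(n^2\log n)$ bits. ∎
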